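# Minimax Regret of Multimodal Online Federated Learning under Modality Quantity and Quality Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internet of Things (IoT) devices learn from multimodal streams in which records go missing (quantity imbalance) or are degraded by noise (quality imbalance). For Multimodal Online Federated Learning (MMO-FL), the existing regret bound consists of a term linear in the horizon $T$ and a term of order $\sqrt T$. General bounds for online learning with inexact gradients have the same form. We determine the optimal value of both terms. The two imbalances combine into one explicit radius $b$. When the computed gradients are bounded by $\Lambda$, the normalized minimax regret is $bT+\frac{\Lambda^2}{4b}\ln T$, up to an additive constant independent of $T$. When the horizon is unknown, the second term becomes $(9\pi/8)^{2/3}(\Lambda^4T/b)^{1/3}$, and this constant is also optimal. We further treat arbitrary imbalance schedules, and prove that sublinear regret on the collected data forces twice the optimal linear term on the clean data. The optimal rates are attained by a server rule, Radius-Aware Shrinkage (RAS), with any number of local iterations.

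***Index terms:*** Federated Learning, Multimodal Learning, Online Learning, Modality Imbalance, Minimax Regret.

## I. Introduction

IoT systems observe their surroundings through many kinds of sensors. Moving all of these observations to a data center is costly and can expose private information. Federated learning avoids the transfer by training on the devices. Its multimodal version [3] gives each data type an encoder and fuses the encoders through a shared head. When the data also arrive as a stream, one obtains MMO-FL [2].

Streaming sensors are unreliable. Wang et al. [1] distinguish **quantity imbalance**, where some records of a modality are unavailable, from **quality imbalance**, where the available records are noisy. Suppose noise shifts each gradient coordinate by at most $\rho$, sample gradients deviate from the batch gradient by at most $\gamma$, and at most a fraction $\lambda$ of the records is missing. After division by a size factor $W$, their main theorem bounds the regret by $(4\rho+2\gamma\lambda)T+O(\sqrt T)$.

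This leaves open how much of the bound is unavoidable. The answer is expressed through the radius
$$b=\rho+\gamma\min\{1,\lambda/(1-\lambda)\}. \tag{1}$$

| Result | Regret divided by $W$ |
|---|---|
| Wang et al. [1, Theorem 3] | at most $(4\rho+2\gamma\lambda)T+O(\sqrt T)$ |
| Standard inexact-gradient argument [13, Section 3] | at most $2bT+O(\sqrt T)$ |
| This work, $T$ known | exactly $bT+\frac{\Lambda^2}{4b}\ln T+O(1)$ |
| This work, $T$ unknown | exactly $bT+(1+o(1))(9\pi/8)^{2/3}(\Lambda^4T/b)^{1/3}$ |

Our contributions are the following.

1. For every imbalance schedule, we determine the linear part of the minimax regret exactly. We determine the remainder within a factor of 8 whenever the radii are at most $\Lambda$.
2. For persistent imbalance, we determine the minimax regret up to an additive constant. Local iterations cost only a further constant.
3. We find the optimal horizon-free regret, including its second-order constant.
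4. We find the exact trade-off between regret on the clean data and regret on the collected data.

Section II discusses earlier work. Sections III and IV give the model and the workflow. Section V states the regret bounds, Section VI presents RAS, and Section VII concludes. All proofs are in the appendices.

## II. Related Work

### A. Multimodal Federated Learning

Most work on missing modalities concerns fixed datasets. See [3] for a survey and [4], [5] for recent examples. The online problem was introduced in [2] for entirely missing modalities, and extended in [1] to partial availability and noise. Both papers prove upper bounds and propose compensation by prototypes. We adopt the model of [1]. Our lower bounds hold for all algorithms, including those that use prototypes.

### B. Online Federated Learning

Regret bounds for federated learners appear in [6]–[8], and tight first-order rates against adversarial losses are given in [7]. These analyses build on online gradient descent [9] and do not cover systematically biased gradients. In centralized learning, the cost of an unknown horizon was studied in [16] and determined for two experts in [17], where it is a constant factor. In our problem it changes the order of the second term.

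### C. Learning with Inexact Gradients

Inexact online gradient methods are analyzed in [10], and biased oracles with a tunable variance in [11]. For adversarial corruption, [12] and [13] give bounds of order $\sqrt T$ plus the amount of corruption, with lower bounds of the same order. Such results fix neither the coefficient of the corruption nor the size of what remains after it is subtracted. Gösgens and Van Parys [14] obtain nearly exact constants for a different task, minimizing one fixed function under a squared-error budget. Set-valued approachability [15] characterizes attainable linear terms in finite games with ambiguous payoffs, with a remainder of order $\sqrt T$.

Our proofs use several known ideas. The server rule is a form of dual averaging [18], and [13] already uses regularization to offset gradient errors. The lower bounds use conditionally centered losses, as in [19], and the variation of a bounded martingale, as in [20]. Stopping times and the discrete Tanaka identity were used for horizon-free lower bounds in [17].

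## III. System Model

Table I lists the main symbols.

**Table I: Key Notations**

| Symbol | Meaning |
|---|---|
| $K,\ M,\ T$ | Numbers of clients, modalities and global rounds |
| $N,\ E$ | Samples per client and local iterations, per round |
| $D,\ \sigma$ | Block dimension and bound on each parameter |
| $W$ | The size factor $\sigma K(M+1)D$ |
| $N_k^{t,m}$ | Number of samples usable for block $m$ |
| $\Lambda$ | Root-mean-square bound on a computed gradient block |
| $b_t^m,\ B_t^m$ | Imbalance radius in round $t$, and its sum over later rounds |

The model $\Theta$ has $M+1$ blocks in $\mathbb R^D$. Block $0$ is the head and blocks $1,\dots,M$ are the modality encoders. On a block we use the normalized inner product
$$\langle x,y\rangle=\frac1D\sum_{d=1}^Dx_dy_d$$
and its norm $\|\cdot\|$, so that sign vectors have norm one. The ordinary Euclidean norm is $\|\cdot\|_2$.

In round $t$, client $k$ would ideally collect $N$ clean samples with losses $f^t_{k,n}$. Its clean loss is $F_k^t=\frac1N\sum_nf^t_{k,n}$. Only $N_k^{t,m}\ge1$ of these samples are usable for block $m$. We write $\mathbf G_k^{t,m,-}(\Theta)$ for the average of $\nabla_mf^t_{k,n}(\Theta)$ over the usable samples, which is how we read the quantity-imbalanced gradient of [1]. The client can compute only a noisy version $\tilde{\mathbf G}_k^{t,m}(\Theta)$ of this average.

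The regret of the global models $\Theta^1,\dots,\Theta^T$ is
$$\mathrm{Reg}_T=\sum_{t,k}F_k^t(\Theta^t)-\min_{\Theta^*}\sum_{t,k}F_k^t(\Theta^*).$$

Theorem 3 of [1] is written with the loss $\tilde F_k^t$ on the collected data, whose gradient is $\tilde{\mathbf G}_k^t$. We denote that version by $\widetilde{\mathrm{Reg}}_T$. When $\tilde F_k^t$ satisfies Assumption 1 below, all upper bounds in Theorems 1–3 hold for $\widetilde{\mathrm{Reg}}_T$ too. On its own, however, $\widetilde{\mathrm{Reg}}_T$ can be made $O(\sqrt T)$ by the classical method [9], whatever the imbalance. The cost of imbalance therefore appears in $\mathrm{Reg}_T$. Theorem 4 treats the two quantities jointly.

## IV. The Workflow of MMO-FL with Imbalance Reports

Each global round has four steps.

**1) Client – Status Report.** Each client reports its counts $N_k^{t,m}$ and the noise levels given by its quality indicators. This step is unnecessary if fixed worst-case bounds are used instead.

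**2) Server – Global Model Update.** The server computes $\Theta^t$ from the reports and the earlier uploads, and broadcasts it.

**3) Client – Local Model Update.** Starting from $\Theta_k^{t,0}=\Theta^t$, client $k$ performs
$$\Theta_k^{t,\tau+1,m}=\Pi_\sigma\big(\Theta_k^{t,\tau,m}-\eta_t\tilde{\mathbf G}_k^{t,m}(\Theta_k^{t,\tau})\big),\qquad \tau=0,\dots,E-1,$$
where $\Pi_\sigma$ clips each coordinate to $[-\sigma,\sigma]$.

**4) Client – Upload.** Each client uploads the mean of its $E$ gradients, and the server forms
$$g_t^m=\frac1{KE}\sum_{k,\tau}\tilde{\mathbf G}_k^{t,m}(\Theta_k^{t,\tau}).$$

Throughout, the local learning rates satisfy
$$\sum_t(E\Lambda\eta_t)^2\le\sigma^2. \tag{2}$$
This allows $\eta_t=\sigma/(E\Lambda\sqrt T)$, which has the order used in [1]. It also allows the horizon-free choice $\eta_t=\sigma/(2E\Lambda t^{2/3})$.

## V. Theoretical Analysis

We proceed in four stages: (1) arbitrary imbalance schedules, (2) persistent imbalance with a known horizon, (3) an unknown horizon, and (4) simultaneous guarantees on clean and collected data. All stages use the following assumptions.

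**Assumption 1.** Each $F_k^t$ is convex, and its gradient is $\varphi$-Lipschitz in $\|\cdot\|_2$.

**Assumption 2.** The models and the comparator lie in $[-\sigma,\sigma]^{(M+1)D}$.

**Assumption 3.** Every coordinate of $\tilde{\mathbf G}_k^{t,m}-\mathbf G_k^{t,m,-}$ has magnitude at most $\rho_k^{t,m}$.

**Assumption 4.** Every coordinate of $\nabla_mf^t_{k,n}-\nabla_mF_k^t$ has magnitude at most $\gamma_m$.

**Assumption 5.** The computed gradients satisfy $\|\tilde{\mathbf G}_k^{t,m}\|\le\Lambda$, where $\Lambda>0$.

Assumptions 1–4 are those of [1], except that the noise level may vary over clients and rounds. In place of Assumption 5, [1] bounds the clean gradient by $\|\nabla_mF_k^t\|_2\le L$. That bound implies Assumption 5, and Corollary 1 states our results in terms of $L$.

Define the radii
$$b_k^{t,m}=\rho_k^{t,m}+\gamma_m\min\Big\{1,\frac{N-N_k^{t,m}}{N_k^{t,m}}\Big\},\qquad b_t^m=\frac1K\sum_kb_k^{t,m},\qquad B_t^m=\sum_{s=t+1}^Tb_s^m .$$

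Fix a schedule of counts and noise levels. The **minimax regret** $V_T$ is the infimum over algorithms of the supremum of $\mathbb E\,\mathrm{Reg}_T$ over instances satisfying Assumptions 1–5. An algorithm may be randomized, may know $T$ and the whole schedule, and may use all data collected by all clients before round $t$ to choose $\Theta^t$.

Our lower bounds use instances fixed in advance. Our upper bounds are deterministic and hold for every instance. They remain valid when each $b_t^m$ is replaced, in both the algorithm and the bound, by a larger number.

### A. MMO-FL with an arbitrary imbalance schedule

For each block, let
$$H_m=\min_{\mu>0}\Big\{\mu+\sum_{t=1}^T\frac{\Lambda^2}{4(\mu+B_t^m)}\Big\},\qquad \nu_m=\frac{\Lambda}{\max\{\Lambda,\ \max_tb_t^m\}}.$$

**Theorem 1.** *Let Assumptions 1–5 hold.*

*(a) For any $E$ and any positive targets $\bar a_t^m$, quadratic RAS satisfies*
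$$\mathrm{Reg}_T\le\sigma KD\sum_{m=0}^M\Big[\sum_tb_t^m+\max_t(\bar a_t^m-B_t^m)+\sum_t\frac{\Lambda^2}{4\bar a_t^m}\Big]+\frac{W\varphi\sigma}6 .$$
*The last term is absent when $E=1$.*

*(b) The minimax regret satisfies*
$$\sum_m\frac{\nu_mH_m}{8}\ \le\ \frac{V_T}{\sigma KD}-\sum_{m,t}b_t^m\ \le\ \sum_mH_m .$$

*Proof.* See Appendix B. ∎

Thus the unavoidable loss is the sum of the radii, with coefficient exactly one. The remainder is small when much of the imbalance occurs late.

Part (a) needs no knowledge of future radii. The targets $\bar a_t^m=\Lambda\sqrt T/2$ give a remainder of at most $\Lambda\sqrt T$ per block for every schedule.

Random sensor failures allow more. Suppose the radii of a block are independent, lie in $[0,b_{\max}]$ and have mean $\bar b>0$. Take $\bar a_t=\Lambda+\bar b(T-t)/2$. Hoeffding's inequality gives
$$\mathbb E\max_t(\bar a_t-B_t)\le\Lambda+\sum_{j\ge1}\frac{\bar bj}2\,e^{-j\bar b^2/(2b_{\max}^2)}=O(1),$$
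so the expected remainder is $O(\log T)$.

### B. MMO-FL with persistent imbalance and a known horizon

From now on, $b_t^m=b>0$ for all $t$ and $m$. This is the worst case described by the parameters of [1], with $b$ as in (1).

**Theorem 2.** *Let Assumptions 1–5 hold and put $\mu=\max\{b,\Lambda^2/b\}$. For every $T\ge1$,*
$$\Big|\frac{V_T}W-bT-\frac{\Lambda^2}{4b}\ln\Big(1+\frac{bT}\mu\Big)\Big|\le\frac{3\mu}2 .$$
*For every $E$, quadratic RAS with targets $\mu+b(T-t)$ meets the resulting upper bound on $V_T$ up to the additive term $W\varphi\sigma/6$.*

*Proof.* See Appendix C. ∎

The error bound does not depend on $T$. Hence the usual $\sqrt T$ cost of online learning does not add to the cost of imbalance: only a logarithm remains.

### C. MMO-FL with persistent imbalance and an unknown horizon

A deployed system may have to perform well at every time. Let
$$A^*=(9\pi/8)^{2/3}(\Lambda^4/b)^{1/3},\qquad c=A^*/9 .$$

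**Theorem 3.** *Let Assumptions 1–5 hold.*

*(a) For any $E$, horizon-free RAS satisfies, for all $T$ simultaneously,*
$$\frac{\mathrm{Reg}_T}W\le bT+A^*T^{1/3}+2\Lambda\,\mathrm{arsinh}\big(\sqrt{b/c}\;T^{1/3}\big)+\frac{\varphi\sigma}6 .$$

*(b) Every algorithm that is not given $T$ satisfies*
$$\limsup_{T\to\infty}\ \frac{\sup\mathbb E\,\mathrm{Reg}_T-WbT}{WT^{1/3}}\ge A^*,$$
*where the supremum is over instances with $T$ rounds.*

*Proof.* See Appendix D. ∎

The arsinh term is $O(\log T)$, so the two parts match. We now restate the results with the parameters of [1].

**Corollary 1.** *Let Assumptions 1–4 hold with $\rho_k^{t,m}\le\rho$, $\gamma_m\le\gamma$ and $N_k^{t,m}\ge N_{\min}$, and let $\|\nabla_mF_k^t\|_2\le L$. Put $\lambda=1-N_{\min}/N$ and $\ell=L/\sqrt D$, and define $b$ by (1).*

*If $0<b<\ell$, the minimax regret $V'_T$ over this class satisfies*
$$\frac{(\ell-b)^2}{4b}\ln T-O(1)\le\frac{V'_T}W-bT\le\frac{(\ell+b)^2}{4b}\ln T+O(1),$$
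*and the optimal horizon-free regret is $W(bT+\Theta(T^{1/3}))$ in the sense of Theorem 3. If $b\ge\ell$, then $V'_T=W\ell T$.*

*Proof.* See Appendix E. ∎

Since $\min\{1,\lambda/(1-\lambda)\}\le2\lambda$, the coefficient $b$ never exceeds the coefficient $4\rho+2\gamma\lambda$ of [1]. Corollary 1 shows that it cannot be lowered, and replaces the $\sqrt T$ term by one of optimal order. In this parametrization the second-order constants are only bracketed. The two ends agree to first order as $b/\ell\to0$.

### D. MMO-FL with guarantees on both clean and collected data

Consider instances with $\tilde{\mathbf G}_k^t=\nabla\tilde F_k^t$, where $\tilde F_k^t$ also satisfies Assumption 1. Call a pair $\alpha,\beta\ge0$ *attainable* if some algorithm, given $T$, ensures
$$\mathbb E\,\widetilde{\mathrm{Reg}}_T\le\alpha WbT+o(T)\qquad\text{and}\qquad\mathbb E\,\mathrm{Reg}_T\le\beta WbT+o(T)$$
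uniformly over these instances.

**Theorem 4.** *Let Assumptions 1–5 hold with $0<b\le\Lambda$. The pair $(\alpha,\beta)$ is attainable if and only if*
$$\beta\ge1\qquad\text{and}\qquad\sqrt\alpha+\sqrt\beta\ge\sqrt2 .$$

*Proof.* See Appendix F. ∎

In particular, $\alpha=0$ forces $\beta\ge2$. No sharper analysis of a standard no-regret method can therefore reach the coefficient in Theorem 2. A different server rule is necessary.

## VI. Radius-Aware Shrinkage Algorithm

RAS treats each block separately, so we omit $m$. Let $X=[-1,1]^D$, and let $R_t$ be a regularizer specified below.

**Algorithm 1 (RAS).** Set $S_0=0$. In round $t$:

1. **Server side:** broadcast the block $\sigma x_t$, where
$$x_t=\arg\min_{x\in X}\Big\{\langle S_{t-1},x\rangle+\frac{b_t}2\|x\|^2+R_t(x)\Big\}. \tag{3}$$
2. **Client side:** perform the local iterations and upload the mean gradient.
3. **Server side:** set $S_t=S_{t-1}+g_t+b_tx_t$.

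The term $b_tx_t$ is weight decay whose strength equals the radius. It contributes a negative term $-b_t\|x_t\|^2$ to the regret bound. The two versions of RAS use this term in different ways.

### A. Quadratic RAS

Given targets $\bar a_t>0$, set
$$a_1=\bar a_1,\qquad a_t=\max\{\bar a_t,\ a_{t-1}-b_t\},\qquad R_t(x)=a_t\|x\|^2 .$$
Then (3) becomes $x_t=\Pi_1\big(-S_{t-1}/(2a_t+b_t)\big)$. Here the negative term pays for a regularizer that weakens over time. In Theorem 2, the server's step size therefore increases toward the horizon.

### B. Horizon-Free RAS

Let $c_t=c\,t^{-2/3}$ and $h_t(z)=\sqrt{c_t+bz^2}$. Set $R_t(x)=r_t(\|x\|)$, where
$$r_t(0)=r_t'(0)=0,\qquad r_t''(z)=\frac{\Lambda^2}{2h_t(z)^2}+\frac{2\Lambda\sqrt b}{h_t(z)}. \tag{4}$$
This regularizer is strongly curved near the origin and flatter away from it. Here the negative term pays for the larger steps taken away from the origin.

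## VII. Conclusion

We determined the worst-case cost of quantity and quality imbalance in convex MMO-FL. The unavoidable linear loss is the sum of explicit radii. Under persistent imbalance, the further cost of learning is logarithmic for a known horizon and of order $T^{1/3}$ otherwise, with optimal constants under Assumption 5. The results are theoretical, and we have not tested RAS on nonconvex encoders. They show that compensation methods can improve on the linear term only under further assumptions, such as a statistical relation between the modalities.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** *Every coordinate of $\tilde{\mathbf G}_k^{t,m}-\nabla_mF_k^t$ has magnitude at most $b_k^{t,m}$.*

*Proof.* Fix a coordinate and put $n=N_k^{t,m}$. The $N$ deviations in Assumption 4 sum to zero. Their sum over the usable samples therefore has magnitude at most $\gamma_m\min\{n,N-n\}$. Divide by $n$ and apply Assumption 3. ∎

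**Lemma 2.** *For any server rule, with $x_t^m$ equal to block $m$ of $\Theta^t/\sigma$,*
$$\mathrm{Reg}_T\le\sigma KD\sum_m\max_{u\in\{\pm1\}^D}\sum_t\Big[\langle g_t^m,x_t^m-u\rangle+b_t^m\big(1-\langle x_t^m,u\rangle\big)\Big]+\frac{W\varphi\sigma}6 .$$
*The last term is absent when $E=1$.*

*Proof.* Smoothness and convexity at the local iterate give
$$F_k^t(\Theta^t)-F_k^t(\Theta^*)\le\nabla F_k^t(\Theta_k^{t,\tau})^\top(\Theta^t-\Theta^*)+\frac\varphi2\|\Theta^t-\Theta_k^{t,\tau}\|_2^2 .$$
Average over $\tau$ and sum over $k$ and $t$.

Projection is nonexpansive, so the squared distance is at most $(M+1)D(\tau\eta_t\Lambda)^2$. The average of $\tau^2$ is at most $E^2/3$, and is zero for $E=1$. By (2), these terms total at most $K(M+1)D\varphi\sigma^2/6=W\varphi\sigma/6$.

The linear terms total $\sigma KD\sum_{m,t}\langle \hat g_t^m,x_t^m-u^m\rangle$. Here $u^m$ is block $m$ of $\Theta^*/\sigma$, and $\hat g_t^m$ is the average of the clean gradients at the local iterates. This expression is affine in $u^m$, so it is largest at a sign vector $u$. By Lemma 1, each coordinate of $\hat g_t^m-g_t^m$ has magnitude at most $b_t^m$. Finally, $|x_d-u_d|=1-x_du_d$ when $|x_d|\le1$ and $u_d=\pm1$. ∎

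The same proof applies to $\widetilde{\mathrm{Reg}}_T$ with any nonnegative radii, including zero.

**Lemma 3.** *Let each $R_t\ge0$ be differentiable and strictly convex, and put $R_0=R_1$. Define*
$$\mathrm{Div}_t(v,x)=R_t(v)-R_t(x)-\langle\nabla R_t(x),v-x\rangle,\qquad \Delta_t=\max_{v\in X}\{\langle g_t,x_t-v\rangle-\mathrm{Div}_t(v,x_t)\},$$
*with gradients taken for the normalized inner product. Then RAS satisfies, for all $u\in X$,*
$$\sum_t\big[\langle g_t,x_t-u\rangle-b_t\langle x_t,u\rangle\big]\le R_T(u)+\sum_t\big[\Delta_t+R_{t-1}(x_t)-R_t(x_t)-b_t\|x_t\|^2\big]. \tag{5}$$

*Proof.* Let $\Psi_t=\max_{v\in X}\{-\langle S_t,v\rangle-R_t(v)\}$, so that $\Psi_0\le0$. The optimality condition for (3) is
$$\langle S_{t-1}+b_tx_t+\nabla R_t(x_t),v-x_t\rangle\ge0\qquad(v\in X).$$
Equivalently,
$$-\langle S_{t-1}+b_tx_t,v\rangle-R_t(v)\le-\langle S_{t-1},x_t\rangle-b_t\|x_t\|^2-R_t(x_t)-\mathrm{Div}_t(v,x_t).$$
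Add $\langle g_t,x_t-v\rangle$ and maximize over $v$. Since $-\langle S_{t-1},x_t\rangle\le\Psi_{t-1}+R_{t-1}(x_t)$, we obtain
$$\langle g_t,x_t\rangle+\Psi_t\le\Psi_{t-1}+\Delta_t+R_{t-1}(x_t)-R_t(x_t)-b_t\|x_t\|^2 .$$
Sum over $t$. The left side of (5) equals $\sum_t\langle g_t,x_t\rangle-\langle S_T,u\rangle$, and $-\langle S_T,u\rangle\le\Psi_T+R_T(u)$. ∎

**Linear instances.** In the lower bounds, each sample has one data vector per block, with all coordinates equal. Its loss is the sum over blocks of the Euclidean products of the data vector with the parameter block. The regret then splits over blocks.

Fix a block, a sign $u\in\{\pm1\}$ and scalars $\zeta_t\in[-\Lambda,\Lambda]$. Let $n=N_k^{t,m}$, and choose the data as follows.

- Each usable sample has clean value $\zeta_t-u\rho_k^{t,m}$ and is recorded as $\zeta_t$.
- The missing samples share the value that makes the mean of all $N$ clean values equal to $\zeta_t-ub_k^{t,m}$.

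Usable samples deviate from the mean by $\gamma_m\min\{1,(N-n)/n\}$. Missing samples, if any, deviate by $\gamma_m\min\{1,n/(N-n)\}$. Hence Assumptions 1–5 hold. The collected data reveal only $(\zeta_t)$.

**Lemma 4.** *Let $\hat T$ be a stopping time with finite mean for a filtration $(\mathcal F_t)$. Let $(Z_t)$ be a martingale in $[-1,1]$ that starts at $0$ and is constant from time $\hat T$ on. Let $(\zeta_t)$ be adapted, with $|\zeta_t|\le\Lambda$ and*
$$\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=b_tZ_{t-1}\quad\text{on }\{t\le\hat T\}.$$
*Given the whole process, draw $u\in\{\pm1\}$ with mean $Z_{\hat T}$. On the resulting linear instance of length $\hat T$, every algorithm has expected regret in this block at least $\sigma KD\big(\mathbb E\sum_{t\le\hat T}b_t+\Gamma\big)$, where*
$$\Gamma=\mathbb E\sum_{t\le\hat T}\big[-\zeta_t(Z_t-Z_{t-1})-b_tZ_{t-1}^2\big].$$
*The other blocks may share the same variables or use independent ones.*

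*Proof.* Let $\bar x_t$ be the mean coordinate of the algorithm's block, divided by $\sigma$. Against the comparator $\sigma u\mathbf 1$, the regret divided by $\sigma KD$ is
$$\sum_{t\le\hat T}(\zeta_t-b_tu)(\bar x_t-u).$$
The variable $\bar x_t$ depends only on $\mathcal F_{t-1}$ and on independent randomness. Also $\mathbb E[u\mid\mathcal F_t]=Z_t$. On $\{t\le\hat T\}\in\mathcal F_{t-1}$, the term $(\zeta_t-b_tu)\bar x_t$ therefore has conditional mean zero.

The remaining term is $b_t-\zeta_tu$. Its conditional mean is
$$b_t-\mathbb E[\zeta_tZ_t\mid\mathcal F_{t-1}]=b_t-\mathbb E[\zeta_t(Z_t-Z_{t-1})\mid\mathcal F_{t-1}]-b_tZ_{t-1}^2 .$$
All terms are bounded and $\mathbb E\hat T<\infty$, so we may sum over $t$. ∎

## Appendix B: Proof of Theorem 1

**Upper bounds.** Fix a block. For $R_t=a_t\|\cdot\|^2$ we have $\mathrm{Div}_t(v,x)=a_t\|v-x\|^2$, so
$$\Delta_t\le\frac{\Lambda^2}{4a_t}\le\frac{\Lambda^2}{4\bar a_t}.$$
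Since $a_{t-1}-a_t\le b_t$, the other three terms in each summand of (5) have a nonpositive total. Unrolling the recursion gives $a_T=\max_t(\bar a_t-B_t)$, which equals $R_T(u)$ for every sign vector $u$. Lemma 2 now proves (a). Taking $E=1$ and $\bar a_t=\mu+B_t$ proves the upper bound in (b).

**Lower bound.** We use independent constructions for the blocks, with $\hat T=T$. Fix a block and write $\nu=\nu_m$. Choose numbers $\delta_t\in[0,\nu]$ and independent uniform signs $\xi_t$. Set $Z_0=0$ and
$$y_t=1-|Z_{t-1}|/\nu,\qquad Z_t=Z_{t-1}+\delta_ty_t\xi_t,\qquad\zeta_t=b_tZ_{t-1}-\Lambda y_t\xi_t .$$
Induction gives $|Z_t|\le\nu$. Since $b_t\le\Lambda/\nu$, we also have $|\zeta_t|\le\Lambda$. So Lemma 4 applies.

Put $v_t=\sum_{s<t}\delta_s^2$. Then $\mathbb EZ_{t-1}^2\le v_t$, and
$$-\mathbb E\,\zeta_t(Z_t-Z_{t-1})=\Lambda\delta_t\,\mathbb Ey_t^2\ge\Lambda\delta_t\big(1-2\sqrt{v_t}/\nu\big).$$
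Because $\sum_tb_tv_t=\sum_tB_t\delta_t^2$, it follows that
$$\Gamma\ge\sum_t\Big[\Lambda\delta_t\Big(1-\frac{2\sqrt{v_t}}\nu\Big)-B_t\delta_t^2\Big]. \tag{6}$$

Since $B_T=0$, the minimum defining $H_m$ is attained at some $\mu>0$. Put $d_t=\Lambda/(2(\mu+B_t))$. Stationarity in $\mu$ gives $\sum_td_t^2=1$. Hence
$$\sum_t(\Lambda d_t-B_td_t^2)=\mu+\sum_t\big(\Lambda d_t-(\mu+B_t)d_t^2\big)=H_m .$$
Choose $\delta_t=\nu d_t/4$, so that $\sqrt{v_t}\le\nu/4$. Then (6) gives
$$\Gamma\ge\frac\nu8\sum_t\Lambda d_t-\frac{\nu^2}{16}\sum_tB_td_t^2\ge\frac{\nu H_m}8 .\qquad∎$$

**Remark (general domains).** Lemma 3 holds for any compact convex subset $X$ of a Euclidean unit ball. Suppose the gradient error in round $t$ has norm at most $b_t$. Its contribution to the regret is at most
$$b_t\|x_t-u\|\le\tfrac{b_t}2\big(1+\|x_t-u\|^2\big)\le b_t\big(1-\langle x_t,u\rangle\big)+\tfrac{b_t}2\|x_t\|^2 .$$
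With $a_t=\mu+B_t/2$, inequality (5) bounds the regret by $\sum_tb_t+\mu+\sum_t\Lambda^2/(4\mu+2B_t)$. The bound $bT+O(\log T)$ thus holds for general online convex optimization with inexact gradients.

## Appendix C: Proof of Theorem 2

Let $a_t=\mu+b(T-t)$ and $Q=b^{-1}\ln(1+bT/\mu)$. Comparison with an integral gives
$$Q\le\sum_t\frac1{a_t}\le Q+\frac1\mu .$$

**Upper bound.** Since $\mu\ge\Lambda$, Theorem 1(a) bounds the remainder in each block by
$$\mu+\frac{\Lambda^2}{4\mu}+\frac{\Lambda^2Q}4\le\frac{5\mu}4+\frac{\Lambda^2Q}4 .$$

**Lower bound.** Here $\nu=\min\{1,\Lambda/b\}$, so $\nu^2\mu=\Lambda^2/b$. Take $\delta_t=\Lambda/(2a_t)$, which is at most $\nu/2$. Then
$$v_t\le\frac{\Lambda^2}4\int_0^\infty\frac{dy}{(a_t+by)^2}=\frac{\nu^2\mu}{4a_t}.$$
Using $B_t\le a_t$ in (6), we get
$$\Gamma\ge\sum_t\frac{\Lambda^2}{4a_t}-\frac{\Lambda^2\sqrt\mu}2\sum_ta_t^{-3/2}.$$
Since $\mu\ge b$, the last sum is at most $\mu^{-3/2}+2/(b\sqrt\mu)\le3/(b\sqrt\mu)$. Therefore
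$$\Gamma\ge\frac{\Lambda^2Q}4-\frac{3\Lambda^2}{2b}\ge\frac{\Lambda^2Q}4-\frac{3\mu}2 .$$
Summing over the $M+1$ blocks completes the proof. ∎

## Appendix D: Proof of Theorem 3

### Part (a)

The function $r_t''$ decreases on $[0,\infty)$, so $r_t'(z)/z\ge r_t''(z)$. The Hessian of $R_t$ at $x$ has eigenvalue $r_t''(\|x\|)$ in the radial direction and $r_t'(\|x\|)/\|x\|$ in the others. All its eigenvalues are thus at least $r_t''(\|x\|)$, and by continuity this also holds at $x=0$.

We first bound $\Delta_t$. Fix $v\in X$, and put
$$d=\|v-x_t\|,\qquad h=h_t(\|x_t\|),\qquad\phi(w)=1+\sqrt b\,w/h .$$
The function $h_t$ is $\sqrt b$-Lipschitz. At distance $w$ from $x_t$, the value of $h_t(\|\cdot\|)$ is therefore at most $h\phi(w)$. Since $\phi\ge1$, Taylor's formula and (4) give
$$\mathrm{Div}_t(v,x_t)\ge\Big(\frac{\Lambda^2}{2h^2}+\frac{2\Lambda\sqrt b}h\Big)\int_0^d\frac{d-w}{\phi(w)^3}\,dw=\Big(\frac{\Lambda^2}{4h^2}+\frac{\Lambda\sqrt b}h\Big)\frac{d^2}{\phi(d)} .$$
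Let $y=d/\phi(d)$. Then $d-\sqrt b\,d^2/(h\phi(d))=y$ and $d^2/\phi(d)\ge y^2$. Hence
$$\Lambda d-\mathrm{Div}_t(v,x_t)\le\Lambda y-\frac{\Lambda^2y^2}{4h^2}\le h^2 .$$
This shows that $\Delta_t\le c_t+b\|x_t\|^2$.

Since $c_t$ decreases, $R_{t-1}\le R_t$. The right side of (5) is thus at most $r_T(1)+\sum_tc_t$. We have $\sum_tc_t\le3cT^{1/3}$ and
$$r_T(1)\le\int_0^1r_T''(z)\,dz\le\frac{\pi\Lambda^2}{4\sqrt{bc_T}}+2\Lambda\,\mathrm{arsinh}\sqrt{b/c_T}.$$
By definition, $c^{3/2}=\pi\Lambda^2/(24\sqrt b)$, so the first term on the right equals $6cT^{1/3}$. Lemma 2 and $9c=A^*$ give (a).

### Part (b)

Suppose an algorithm violates the claim. The regret is bounded for each fixed $T$. So there are $A\in[0,A^*)$ and $C$ with
$$\mathbb E\,\mathrm{Reg}_T\le W(bT+AT^{1/3}+C)$$
for all $T$ and all instances. Apply Lemma 4 with the same variables in all blocks, and condition on the instance and its length. Every process allowed in that lemma must then satisfy
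$$\Gamma\le A\,\mathbb E\,\hat T^{1/3}+C. \tag{7}$$
We construct processes that contradict (7).

**Step 1: the process.** Fix $\Lambda'\in(0,\Lambda)$ and $\omega\in(0,\pi/2)$, and put $q=\tan\omega$. For integers $i\ge1$, let
$$p_i=\frac1{i+1},\qquad s_i=\frac{p_i}q,\qquad n_i=\Big\lceil\frac{\Lambda'\omega}{2bs_i}\Big\rceil,\qquad\theta_i=\frac\omega{n_i}.$$
As $i\to\infty$, we have $\theta_i\to0$ and $s_i/\theta_i\to\Lambda'/(2b)$.

The process $Z$ runs through phases $i=i_0,\dots,J$. In phase $i$, it starts at $0$ and moves as the nearest-neighbor martingale on the grid
$$z_j=s_i\tan(j\theta_i),\qquad|j|\le n_i,$$
whose endpoints are $\pm p_i$. In the round in which it reaches an endpoint, we toss an independent coin with success probability $p_i$.

- On success, $Z$ is set to the sign of that endpoint and the instance ends.
- On failure, $Z$ is set to $0$ and the next phase begins.

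The instance ends after phase $J$ at the latest. The coin preserves the conditional mean, so $Z$ is a martingale. The length $\hat T$ has finite mean.

Let $\xi_t=\pm1$ be the direction of the grid step in round $t$, and set
$$\zeta_t=bZ_{t-1}-\Lambda'\big(\xi_t-\mathbb E[\xi_t\mid\mathcal F_{t-1}]\big).$$

**Step 2: one round.** We omit the index $i$. The gaps above and below $z_j$ are
$$\frac{s\sin\theta}{\cos(j\theta)\cos((j\pm1)\theta)},$$
and the step probabilities are inversely proportional to them. At $z_j$, the mean direction is therefore $-\tan(j\theta)\tan\theta$, and the mean absolute step is
$$e_j=\frac{s\tan\theta}{\cos^2(j\theta)} .$$
It follows that $|\zeta_t|\le bp+\Lambda'(1+q\tan\theta)$. We fix $i_0$ so large that this is at most $\Lambda$ for all $i\ge i_0$. Lemma 4 then applies. The coin's displacement has mean zero given the grid step, so a round starting at $z_j$ contributes $\Lambda'e_j-bz_j^2$ to $\Gamma$ in conditional mean.

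**Step 3: one phase.** Fix $|j|<n$ and consider the walk before the coin toss. The quantity $|Z-z_j|$ has conditional mean increment $e_j$ when $Z=z_j$, and zero otherwise. It starts at $|z_j|$ and ends with mean $p$. The expected number of rounds starting at $z_j$ is therefore $(p-|z_j|)/e_j$.

Let $\Gamma_i$ and $T_i$ be the expected contribution and the expected length of phase $i$, given that it occurs. With sums over $|j|<n$,
$$\Gamma_i=\Lambda's\sum_j\big(q-|\tan j\theta|\big)-\frac{bs^2}{\tan\theta}\sum_j\big(q-|\tan j\theta|\big)\sin^2j\theta,$$
$$T_i=\frac1{\tan\theta}\sum_j\big(q-|\tan j\theta|\big)\cos^2j\theta .$$
After multiplication by $\theta$, each sum is a Riemann sum on $[-\omega,\omega]$. The first converges to $\pi q\chi$, where
$$\chi=\frac2\pi\big(\omega+\cot\omega\,\ln\cos\omega\big).$$
The other two have limits at most $\pi q/2$. With $\kappa=\pi\Lambda'^2/(8b)$, we obtain as $i\to\infty$
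$$\Gamma_i\ge(4\chi-1)\kappa q-o(1),\qquad T_i\le(1+o(1))\,\frac{\kappa q^3i^2}b. \tag{8}$$

**Step 4: all phases.** Phase $i$ occurs with probability $\prod_{j=i_0}^{i-1}(1-p_j)=i_0/i$. By (8), as $J\to\infty$,
$$\Gamma\ge\big(i_0(4\chi-1)\kappa q-o(1)\big)\ln J .$$

Let $I$ be the last phase. Then $\Pr(I=i)=i_0/(i(i+1))$ for $i<J$, and $\Pr(I=J)=i_0/J$. The coins are independent of the walks. Jensen's inequality and (8) thus give
$$\mathbb E[\hat T^{1/3}\mid I=i]\le\Big(\sum_{j=i_0}^iT_j\Big)^{1/3}\le(1+o(1))\,qi\Big(\frac\kappa{3b}\Big)^{1/3}.$$
Consequently,
$$\mathbb E\,\hat T^{1/3}\le\Big(i_0q\Big(\frac{\kappa}{3b}\Big)^{1/3}+o(1)\Big)\ln J .$$

Divide (7) by $\ln J$ and let $J\to\infty$. This yields $A\ge(4\chi-1)\kappa^{2/3}(3b)^{1/3}$. Finally let $\omega\to\pi/2$, so that $\chi\to1$, and let $\Lambda'\to\Lambda$. We obtain
$$A\ge3^{4/3}\Big(\frac{\pi\Lambda^2}{8b}\Big)^{2/3}b^{1/3}=A^*,$$
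which is a contradiction. ∎

## Appendix E: Proof of Corollary 1

Every instance in the class has radii at most $b$. By Lemma 1, it satisfies Assumption 5 with $\Lambda=\ell+b$. The upper bounds of Theorems 2 and 3 therefore apply with this value.

Suppose $b<\ell$. Take the worst allowed counts and noise levels, and $\Lambda=\ell-b$. The linear instances then have clean gradient coordinates of magnitude at most $\ell$, so they belong to the class. This gives the lower bounds.

Suppose $b\ge\ell$. By convexity, playing $\Theta^t=0$ has regret at most $W\ell T$. Conversely, scale $\rho$ and $\gamma$ by $\ell/b$ and apply Lemma 4 with $Z_t=\zeta_t=0$. These instances belong to the class and force expected regret $W\ell T$. ∎

## Appendix F: Proof of Theorem 4

**Necessity.** Lemma 4 with $Z_t=\zeta_t=0$ gives $\beta\ge1$.

Next fix $y\in(0,1)$, and use the linear instance with $\zeta_t=-yb$ and $u=-1$ in all blocks. Its collected gradient has coordinates $-yb$, and its clean gradient has coordinates $(1-y)b$. Let $\bar x$ be the expected average of the coordinates of $\Theta^t/\sigma$ over all rounds. Then
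$$\mathbb E\,\widetilde{\mathrm{Reg}}_T=WbT\,y(1-\bar x),\qquad\mathbb E\,\mathrm{Reg}_T=WbT(1-y)(1+\bar x).$$
Eliminating $\bar x$ and letting $T\to\infty$ gives $\alpha/y+\beta/(1-y)\ge2$. The infimum of the left side over $y$ is $(\sqrt\alpha+\sqrt\beta)^2$.

**Sufficiency.** For $x\in[-1,1]$, define
$$\psi(x)=\mathrm{sign}(x)\max\Big\{0,\ 1-\frac\beta{1+|x|}\Big\}.$$
We claim that for $u=\pm1$,
$$\psi(x)(x-u)\ge\max\{-\alpha,\ 1-xu-\beta\}. \tag{9}$$
By symmetry, take $x\ge0$. For $u=-1$, the left side is $\max\{0,1+x-\beta\}$, so (9) holds.

For $u=1$, the Cauchy–Schwarz inequality gives, for $x<1$,
$$\frac\alpha{1-x}+\frac\beta{1+x}\ge\frac{(\sqrt\alpha+\sqrt\beta)^2}2\ge1 .$$
Hence $\psi(x)(1-x)\le\alpha$, which also holds at $x=1$. Moreover, $\beta\ge1$ implies $\psi(x)\le x$, so $(1+\psi(x))(1-x)\le1\le\beta$. This proves (9).

In each block, let the server apply $\psi$ coordinatewise and use
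$$x_1=0,\qquad x_{t+1}=\Pi_1\big(x_t-\epsilon(g_t+b\psi(x_t))\big),\qquad\epsilon=\frac1{(\Lambda+b)\sqrt T}.$$
Telescoping $\|x_t-u\|^2$, as in [9], gives for every sign vector $u$
$$\sum_t\langle g_t+b\psi(x_t),x_t-u\rangle\le\frac1{2\epsilon}+\frac{\epsilon T(\Lambda+b)^2}2=(\Lambda+b)\sqrt T .$$
Combining this with (9) yields
$$\sum_t\langle g_t,x_t-u\rangle\le\alpha bT+(\Lambda+b)\sqrt T,$$
$$\sum_t\big[\langle g_t,x_t-u\rangle+b(1-\langle x_t,u\rangle)\big]\le\beta bT+(\Lambda+b)\sqrt T .$$
Apply Lemma 2 to the collected loss with radius zero, and to the clean loss with radius $b$. ∎
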